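\documentclass[3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\begin{frontmatter}

\title{Sharp Endpoints for Geometric Nonwindowed Scattering Transforms on Compact Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M$ be a closed, connected Riemannian manifold, equipped with the geometric wavelets generated by a nonincreasing Schwartz low pass filter. For each fixed depth $m$, we study the $g$-function formed from all $m$-layer scattering propagators. We determine, up to constants, the largest value of each of its quantiles at or above the median, among signals whose modulus has a prescribed distribution. We then show that this $g$-function is weakly integrable on $\Lb\log^{(m-1)/2}\Lb$, that the $\Lb^1$ scattering moments are square summable on $\Lb\log^{m/2}\Lb$, and that the $g$-function is integrable on $\Lb\log^{(m+1)/2}\Lb$. Each conclusion fails for some signed rearrangement of every integrable signal outside the stated space, and in the first case the $g$-function can be infinite at every point. The $\Lb^q$ bound of the $g$-function has exact order $\max\{(q-1)^{-(m+1)/2},q^{1/2}\}$. All constants may depend on the manifold, the filter, and $m$.
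\end{abstract}

\end{frontmatter}

\section{Introduction}
Throughout, $\M$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge1$. Its geodesic distance is $r(x,y)$, its Laplace--Beltrami operator is $\Delta$, and its volume measure $\mu$ is normalized to have total mass one. Signals are real valued, and $\|\cdot\|_q$ is the norm of $\Lb^q(\M)$. For a ball $B=B(x,\rho)$ we write $AB=B(x,A\rho)$, and $\avg_B$ is the average over $B$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\M$, the low pass filter, and the number of layers, unless we say otherwise.

The scattering transform of Mallat \cite{mallat} models a convolutional network by alternating fixed wavelet filters with the modulus. Perlmutter, Gao, Wolf, and Hirn \cite{geometric} carried it over to compact manifolds by means of spectral filters. Much of the later theory concerns the flow of $\Lb^2$ energy through the layers \cite{waldspurger,fuhr,getter}. Scattering moments, which are $\Lb^q$ norms of the propagated signals, were studied on $\mathbb{R}^n$ by Chua, Hirn, and Little \cite{chl}.

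On manifolds, Chua and Yang \cite{cy} proved that the $m$-layer moments define a Lipschitz map from $\Lb^q(\M)$ to $\ell^2(\Z^m)$ for $1<q<2$, under a condition $c_1c_2<2$ on an atlas of $\M$. Their main tool is a weak $(1,1)$ bound for the one-layer Littlewood Paley $g$-function \cite[Lemma 6]{cy}. We ask how far these results can be pushed. Does the weak $(1,1)$ bound survive a second layer, and what replaces $\Lb^q(\M)$ at $q=1$?

The closest results that we know concern linear Fourier projections in one dimension. Bourgain \cite{bourgain89} found the growth $(q-1)^{-3/2}$ for the rough dyadic square function, and Tao and Wright \cite{tw} found its endpoint space $\Lb\log^{1/2}\Lb$. Bakas, Ciccone, Parissis, and Vitturi \cite[Theorem C]{bcpv} proved that the smooth lacunary square function of order $m$ is of weak type on $\Lb\log^{(m-1)/2}\Lb$, with the best possible exponent. Those theorems do not apply to a cascade containing moduli. However, our weak type proof follows the plan of \cite{bcpv}, which combines an $\ell^2(\Lb^1)$ inequality with a Calder\'on--Zygmund decomposition in an Orlicz space.

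We show that each additional layer costs exactly half a power of the logarithm near $\Lb^1$, and only a constant factor near $\Lb^\infty$. No condition on the atlas is needed. Our lower bounds hold for each prescribed distribution of the input, so the endpoint spaces cannot be replaced by any larger rearrangement invariant class of integrable signals.

\subsection{Rearrangements and Endpoint Spaces}
Let $f^*(t)=\inf\{\alpha\ge0:\mu(|f|>\alpha)\le t\}$ be the decreasing rearrangement of $f$, and put $\|f\|_{1,\infty}=\sup_t tf^*(t)$. A \emph{profile} is a nonnegative, nonincreasing, right continuous, integrable function $\varphi$ on $(0,1)$. Define
\[
\Lambda_l(\varphi,t)=\int_0^t\varphi(s)\log^{l/2}(et/s)\,ds,\qquad \Lambda_l(\varphi)=\Lambda_l(\varphi,1).
\]
Then $\Lambda_l(f^*)$ is a norm on the Zygmund space $\Lb\log^{l/2}\Lb$. We refer to \cite{bs} for standard facts about rearrangements.

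Let $U[p]$, $p\in\Z^m$, be the propagators of Section \ref{sec:review}, and set
\[
\G_mf(x)=\Big(\sum_{p\in\Z^m}|U[p]f(x)|^2\Big)^{1/2},\qquad \overline S_q^mf=\big(\|U[p]f\|_q\big)_{p\in\Z^m}.
\]
Our main result, Theorem \ref{thm:main}, says that for every profile $\varphi$ and $0<t\le1/2$,
\begin{equation}\label{eq:main}
\sup_{f^*=\varphi}(\G_mf)^*(t)\asymp\frac1t\int_0^t\varphi(s)\log^{(m-1)/2}\Big(\frac{et}s\Big)\,ds+\Big(\int_t^1\varphi(s)^2\,\frac{ds}s\Big)^{1/2}.
\end{equation}
Theorem \ref{thm:endpoints} identifies the three endpoint spaces. In particular, the weak $(1,1)$ bound of \cite{cy} fails from the second layer on, where an integrable signal can have $\G_mf\equiv\infty$. Corollary \ref{cor:Lq} shows that the $\Lb^q$ bound for $\G_m$ has order $(q-1)^{-(m+1)/2}$ as $q\to1$ and $q^{1/2}$ as $q\to\infty$. Multiplying one-layer bounds would give only $(q-1)^{-m}$ and $q^{m/2}$.

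\section{A Review of Geometric Wavelets and Scattering}\label{sec:review}

\subsection{Spectral Filters and Their Kernels}
Fix a nonnegative, nonincreasing function $G$ on $[0,\infty)$ that is the restriction of a Schwartz function, normalized by $G(0)=1$. The wavelet operators of \cite{geometric,cy} are
\[
\Psi_j=F(-2^j\Delta),\quad j\in\Z,\qquad\text{where}\quad F(x)=\big(G(x/2)^2-G(x)^2\big)^{1/2}.
\]
We have $\Psi_j1=0$, and telescoping gives
\begin{equation}\label{eq:frame}
\sum_{j\in\Z}\|\Psi_jf\|_2^2\le\|f\|_2^2.
\end{equation}
The function $F$ need not be Schwartz: for $G(x)=e^{-x}$ it behaves like $\sqrt x$ at the origin. It may also vanish at positive points. We use monotonicity to control the square root, an idea that appears in \cite{ks}.

\begin{lemma}\label{lem:symbol}
The function $F$ is smooth on $(0,\infty)$, and $|x^kF^{(k)}(x)|\le C_{k,A}\min\{x^{1/2},x^{-A}\}$ for all $k\ge0$ and $A>0$.
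\end{lemma}
\begin{proof}
Constants here may depend on $k$ and $A$. Put $w=F^2$ and $\omega(x)=\min\{x,x^{-2A}\}$. Since $w\lesssim\omega$, we may assume $k\ge1$. Fix $x$, and let $h(y)=G(xy)^2-G(x)^2$ on $[1/2,1]$. Monotonicity gives $\|h\|_\infty=w(x)$, and the Schwartz bounds give $\|h^{(4k)}\|_\infty\lesssim\omega(x)$. By the Landau--Kolmogorov inequality on an interval,
\[
|x^iw^{(i)}(x)|\le2\|h^{(i)}\|_\infty\lesssim w(x)^{1-i/(4k)}\omega(x)^{i/(4k)},\qquad1\le i\le k.
\]
Where $w>0$, the derivative $F^{(k)}$ is a linear combination of terms $w^{1/2-d}w^{(i_1)}\cdots w^{(i_d)}$ with $i_1+\dots+i_d=k$. Hence $|x^kF^{(k)}|\lesssim w^{1/4}\omega^{1/4}\lesssim\omega^{1/2}$ there. In particular, every derivative extends continuously by zero to $\{x>0:w(x)=0\}$. By the mean value theorem, each of these extensions is the derivative of the preceding one.
\end{proof}

Write
\[
\tau_j=2^{j/2},\qquad\Phi_\rho(x,y)=\rho^{1/2}\big(\rho+r(x,y)\big)^{-n-1/2}.
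\]
Since $\mu(B(x,\rho))\asymp\min\{1,\rho^n\}$, the measure $\mu$ is doubling and $\int\Phi_\rho(x,y)\,d\mu(y)\lesssim1$. Thus the integral operators with kernels $\Phi_\rho$ are bounded on $\Lb^q(\M)$, uniformly in $\rho>0$ and $1\le q\le\infty$.

We use the following estimate of Geller and Mayeli \cite[Lemma 4.1]{gm}. If $\eta$ is Schwartz and $\eta(0)=0$, then for every $N$ the kernel $K$ of $\eta(-\rho^2\Delta)$ satisfies $|K|+\rho|\nabla_xK|\le C_{\eta,N}\rho^{-n}(1+r/\rho)^{-N}$ for all $\rho>0$. (For nonorientable $\M$, apply it on the orientation cover.) Now apply the uniform boundedness principle on the Fr\'echet space of smooth functions supported in $[1/2,2]$. It gives an integer $N_0$ such that, for those functions,
\begin{equation}\label{eq:gm}
|K|+\rho|\nabla_xK|\lesssim\|\eta\|_{C^{N_0}}\Phi_\rho.
\end{equation}

\begin{lemma}\label{lem:kernel}
Each $\Psi_j$ has a symmetric $C^1$ kernel $K_j$, and $|K_j|+\tau_j|\nabla_xK_j|\lesssim\Phi_{\tau_j}$.
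\end{lemma}
\begin{proof}
Take a smooth $\chi$ supported in $[1/2,2]$ with $\sum_l\chi(2^lx)=1$ for $x>0$, and put $\eta_l(x)=F(2^{-l}x)\chi(x)$. By Lemma \ref{lem:symbol},
\begin{equation}\label{eq:pieces}
\Psi_j=\sum_{l\in\Z}\eta_l(-2^{j+l}\Delta),\qquad\|\eta_l\|_{C^{N_0}}\lesssim\min\{2^{-l/2},2^{(n+1)l}\}.
\end{equation}
We have $\Phi_{\tau_{j+l}}\le\max\{2^{l/4},2^{-nl/2}\}\Phi_{\tau_j}$. Apply \eqref{eq:gm} to each term and sum. The gradient contributes a further factor $2^{-l/2}$, and both series converge.
\end{proof}

\subsection{Propagators and Their Linearization}
For $f\in\Lb^1(\M)$, let $U[\emptyset]f=f$ and $U[p,j]f=|\Psi_jU[p]f|$. Propagators along nonempty paths are continuous functions, so $\G_mf(x)\in[0,\infty]$ is defined at every point. To compare two signals, put
\[
\G_m(f,g)=\Big(\sum_{p\in\Z^m}|U[p]f-U[p]g|^2\Big)^{1/2}.
\]
For $1\le q\le2$, Minkowski's inequality gives $\|\overline S^m_qf-\overline S_q^mg\|_{\ell^2}\le\|\G_m(f,g)\|_q$.

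A \emph{linear cascade} is a family of operators $T_\emptyset=\mathrm{Id}$, $T_{p,j}=\sigma_{p,j}\Psi_jT_p$, where the $\sigma_{p,j}$ are measurable functions with values in $[-1,1]$. Write $\vec T^mh=(T_ph)_{p\in\Z^m}$, and let $|\cdot|$ also denote the $\ell^2$ norm. Since $||a|-|b||\le|a-b|$, every pair $f,g$ admits a linear cascade with
\begin{equation}\label{eq:lin}
U[p]f-U[p]g=T_p(f-g)\quad\text{for all }p.
\end{equation}
By \eqref{eq:frame},
\begin{equation}\label{eq:L2}
\|\vec T^mh\|_2\le\|h\|_2,\qquad\|\G_m(f,g)\|_2\le\|f-g\|_2.
\end{equation}
All estimates for linear cascades below are uniform in the functions $\sigma_{p,j}$.

\section{The Littlewood Paley $g$-function with $m$ Layers}

\subsection{Scattering Moments Near $q=1$}
We start with one layer. Telescoping along the heat flow by uniform convexity is an argument of the kind used by Hyt\"onen and Naor \cite{hn}.

\begin{lemma}\label{lem:one}
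For $1<q\le2$, we have $\sum_j\|\Psi_jf\|_q^2\lesssim(q-1)^{-1}\|f\|_q^2$.
\end{lemma}
\begin{proof}
Ricard and Xu \cite{rx} proved that $\|Z\|_q^2\ge\|\mathcal EZ\|_q^2+(q-1)\|Z-\mathcal EZ\|_q^2$ for every conditional expectation $\mathcal E$ and $1<q\le2$. Let $P_s=e^{s\Delta}$, and let $(X,Y)$ have the kernel of $P_s$ as its joint density. Take $Z=P_sf(X)$ and condition on $Y$, so that $\mathcal EZ=P_{2s}f(Y)$. The conditional expectation of $Z-\mathcal EZ$ given $X$ is $(P_s-P_{3s})f(X)$. Therefore
\[
(q-1)\|(P_s-P_{3s})f\|_q^2\le\|P_sf\|_q^2-\|P_{2s}f\|_q^2.
\]
With $d_k=\|(P_{2^k}-P_{3\cdot2^k})f\|_q$, we obtain $\sum_kd_k^2\le(q-1)^{-1}\|f\|_q^2$. Applying \eqref{eq:gm} to $\eta_l(x)/(e^{-x}-e^{-3x})$ and using \eqref{eq:pieces} gives $\|\Psi_jf\|_q\lesssim\sum_l2^{-|l|/2}d_{j+l}$. Young's inequality finishes the proof.
\end{proof}

Let $\Theta_l(u)=u\log^{l/2}(e+u)$. The next step is a local form of Yano's extrapolation \cite{yano}.

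\begin{lemma}\label{lem:yano}
If $h\in\Lb^1(\M)$ vanishes outside a measurable set $Q$, then for every linear cascade and every $l\ge0$,
\[
\Big(\sum_{p\in\Z^l}\|T_ph\|_{\Lb^1(Q)}^2\Big)^{1/2}\lesssim\mu(Q)+\int\Theta_l(|h|)\,d\mu.
\]
\end{lemma}
\begin{proof}
Let $Q_1=Q\cap\{|h|\le e\}$ and $Q_k=\{e^{k-1}<|h|\le e^k\}$ for $k\ge2$. Apply H\"older's inequality, and then Lemma \ref{lem:one} $l$ times, to $h\one_{Q_k}$ with $q=1+1/k$. The left side is at most a constant times
\[
\sum_{k\ge1}k^{l/2}e^k\mu(Q)^{\frac1{k+1}}\mu(Q_k)^{\frac k{k+1}}\le\sum_{k\ge1}k^{l/2}e^k\big(e^2\mu(Q_k)+e^{-2k}\mu(Q)\big).
\]
For the last inequality, distinguish whether or not $\mu(Q_k)\ge e^{-2(k+1)}\mu(Q)$. The final sum has the required bound.
\end{proof}

To pass from $\Theta_l$ to $\Lambda_l$, suppose that $\mu(h\ne0)\le t\le1$, and put $a=\Lambda_l(h^*,t)/t$. If $0<a<\infty$, then $h^*(s)/a\le t/s$, and so
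\begin{equation}\label{eq:modular}
\int\Theta_l(|h|/a)\,d\mu\le\frac1a\int_0^th^*(s)\log^{l/2}(e+t/s)\,ds\le2^{l/2}t.
\end{equation}

\subsection{The Weak Type Bound}
We will use the following stopping time argument twice. If $w\ge0$ and $\int w\,d\mu<1$, there are countably many disjoint balls $B_i$, of radius at most $\diam\M$, with
\begin{equation}\label{eq:stop}
\avg_{B_i}w=1,\qquad\avg_{5B_i}w\le1,\qquad w\le1\ \text{ a.e. outside }\textstyle\bigcup_i5B_i.
\end{equation}
Indeed, around each Lebesgue point where $w>1$, take the largest ball on which the average of $w$ equals one, and apply the Vitali covering lemma.

The next lemma says that a localized function contributes only an $\Lb^2$ error at coarse scales and at distant points.

\begin{lemma}\label{lem:local}
Let $B_i=B(x_i,\rho_i)$ be disjoint balls with $\rho_i\le\diam\M$, let $A\ge1$, and let $b_i$ vanish outside $AB_i$, with $\sum_i\|b_i\|_1<\infty$. Put $\chi_{i,j}=\one_{2AB_i}$ if $\tau_j\le\rho_i$, and $\chi_{i,j}=0$ otherwise. Then, with a constant that also depends on $A$,
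\[
\sum_j\Big\|\sum_i(1-\chi_{i,j})\Psi_jb_i\Big\|_2^2\lesssim\sum_i\frac{\|b_i\|_1^2}{\mu(B_i)}.
\]
\end{lemma}
\begin{proof}
Let $g_i$ be the multiple of $(1-r(\cdot,x_i)/\rho_i)_+$ with $\int g_i=\int b_i$. It is bounded by $C\|b_i\|_1\rho_i^{-n}$ and has Lipschitz constant at most $C\|b_i\|_1\rho_i^{-n-1}$. By \eqref{eq:frame} and disjointness, $\sum_j\|\Psi_j\sum_ig_i\|_2^2$ has the required bound. It remains to treat $e_{i,j}=(1-\chi_{i,j})\Psi_jb_i-\Psi_jg_i$. We claim that
\begin{equation}\label{eq:error}
|e_{i,j}(x)|\lesssim\|b_i\|_1\min\{\tau_j/\rho_i,\rho_i/\tau_j\}^{1/2}\,\Phi_{\max\{\tau_j,\rho_i\}}(x,x_i).
\end{equation}
If $\tau_j>\rho_i$, this follows from $\int(b_i-g_i)=0$ and the gradient bound in Lemma \ref{lem:kernel}. If $\tau_j\le\rho_i$, the size bound handles $\Psi_jb_i$ outside $2AB_i$ and $\Psi_jg_i$ outside $2B_i$. On $2B_i$ we use $\Psi_j1=0$ to get
\[
|\Psi_jg_i(x)|\lesssim\|b_i\|_1\rho_i^{-n}\int\Phi_{\tau_j}(x,y)\min\{1,r(x,y)/\rho_i\}\,d\mu(y)\lesssim\|b_i\|_1\rho_i^{-n}(\tau_j/\rho_i)^{1/2}.
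\]
This proves \eqref{eq:error}.

Let $u_k$ be the sum of $\|b_i\|_1\mu(B_i)^{-1}\one_{B_i}$ over the indices with $\tau_{k-1}<\rho_i\le\tau_k$. On the right of \eqref{eq:error}, we may replace $x_i$ by any point of $B_i$. Hence
\[
\sum_i|e_{i,j}(x)|\lesssim\sum_k2^{-|j-k|/4}\int\Phi_{\tau_{\max\{j,k\}}}(x,y)u_k(y)\,d\mu(y).
\]
Taking $\Lb^2$ norms and using Young's inequality, we find $\sum_j\|\sum_ie_{i,j}\|_2^2\lesssim\sum_k\|u_k\|_2^2=\sum_i\|b_i\|_1^2/\mu(B_i)$.
\end{proof}

\begin{theorem}\label{thm:weak}
For every linear cascade, $m\ge1$, $h\in\Lb^1(\M)$, and $\alpha>0$,
\[
\mu\big(|\vec T^mh|>\alpha\big)\lesssim\int\Theta_{m-1}(|h|/\alpha)\,d\mu.
\]
\end{theorem}
\begin{proof}
We may assume that $\alpha=1$ and that $w=\Theta_{m-1}(|h|)$ has integral $I<1$. Take the balls in \eqref{eq:stop}, so that $\sum_i\mu(B_i)\le I$. Write $h=h_0+\sum_ib_i$, where the $b_i$ are restrictions of $h$ to disjoint subsets of the balls $5B_i$, and $h_0$ is its restriction to the complement of their union. Then $|h_0|\le1$ and $\|h_0\|_2^2\le I$.

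We localize again after every layer. Let $\chi^l_{i,j}$ be the cutoffs of Lemma \ref{lem:local} with $A=5\cdot2^{l-1}$, and define
\[
b_i^\emptyset=b_i,\qquad b_i^{p,j}=\sigma_{p,j}\chi^l_{i,j}\Psi_jb_i^p\quad(p\in\Z^{l-1},\ 1\le l\le m).
\]
For fixed $i$ this is a linear cascade applied to $b_i$, and its $l$th layer vanishes outside $5\cdot2^lB_i$. Lemma \ref{lem:yano} and \eqref{eq:stop} give
\begin{equation}\label{eq:mass}
\sum_{p\in\Z^l}\|b_i^p\|_1^2\lesssim\mu(B_i)^2,\qquad0\le l\le m-1.
\end{equation}
Put $\vec b^{\,l}=(\sum_ib_i^p)_{p\in\Z^l}$. The $l$th layer of the original cascade sends $\vec b^{\,l-1}$ to $\vec b^{\,l}+\vec e^{\,l}$, where $\vec e^{\,l}$ has entries $\sigma_{p,j}\sum_i(1-\chi^l_{i,j})\Psi_jb_i^p$. Apply Lemma \ref{lem:local} for each $p\in\Z^{l-1}$ and sum using \eqref{eq:mass}. This gives $\|\vec e^{\,l}\|_2^2\lesssim I$ for $1\le l\le m$.

Every layer is a contraction in $\Lb^2$, so
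\[
\|\vec T^mh-\vec b^{\,m}\|_2\le\|h_0\|_2+\sum_{l=1}^m\|\vec e^{\,l}\|_2\lesssim I^{1/2}.
\]
Finally, $\vec b^{\,m}$ vanishes outside $\bigcup_i5\cdot2^mB_i$, a set of measure $\lesssim I$. Chebyshev's inequality completes the proof.
\end{proof}

Combining Theorem \ref{thm:weak} with \eqref{eq:modular}, and taking $\alpha$ to be a large multiple of $a$, we obtain
\begin{equation}\label{eq:spike}
|\vec T^mh|^*(t/2)\lesssim\Lambda_{m-1}(h^*,t)/t\qquad\text{whenever }\mu(h\ne0)\le t\le1.
\end{equation}

\begin{corollary}\label{cor:lip}
Let $f,g\in\Lb^1(\M)$ and $h=f-g$. Then
\[
\|\G_m(f,g)\|_{1,\infty}\lesssim\Lambda_{m-1}(h^*),\qquad\|\overline S_1^mf-\overline S_1^mg\|_{\ell^2}\lesssim\Lambda_m(h^*),\qquad\|\G_m(f,g)\|_1\lesssim\Lambda_{m+1}(h^*).
\]
Moreover, $\|\G_m(f,g)\|_q\lesssim(q-1)^{-(m+1)/2}\|h\|_q$ for $1<q\le2$.
\end{corollary}
\begin{proof}
By \eqref{eq:lin}, it suffices to treat a linear cascade. The second bound is Lemma \ref{lem:yano} with $Q=\M$, combined with \eqref{eq:modular} for $t=1$. For the others, truncate $h$ at height $h^*(t)$. Apply \eqref{eq:L2} to the truncation and \eqref{eq:spike} to the remainder. With $h^*=0$ on $[1,\infty)$, this gives
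\[
|\vec T^mh|^*(t)\lesssim\frac{\Lambda_{m-1}(h^*,t)}t+\sum_{k\ge0}2^{k/2}h^*(2^kt).
\]
Multiplying by $t$ gives the first bound, since $sh^*(s)\le\|h\|_1$. Integrating in $t$ gives the third.

The first term on the right equals $\int_0^1h^*(ts)\log^{(m-1)/2}(e/s)\,ds$. For every $q\in(1,\infty)$, its $\Lb^q(0,1)$ norm is at most
\begin{equation}\label{eq:hardy}
\|h\|_q\int_0^1s^{-1/q}\log^{(m-1)/2}(e/s)\,ds\lesssim\Big(\frac q{q-1}\Big)^{(m+1)/2}\|h\|_q.
\end{equation}
The second term has norm at most $\sum_k2^{k/2-k/q}\|h\|_q$. This proves the last claim for $q\le3/2$. Riesz--Thorin interpolation with \eqref{eq:L2} covers $3/2\le q\le2$.
\end{proof}

\subsection{Oscillation Bounds}
Near $\Lb^\infty$ we do not linearize, because the functions $\sigma_{p,j}$ may oscillate, whereas the modulus never increases oscillation. For $V=(V_p)_p\in\Lb^2(\M;\ell^2)$ and $u\in\Lb^1(\M)$, define $UV=(|\Psi_jV_p|)_{p,j}$ and
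\[
V^\flat(z)=\sup_{B\ni z}\,\inf_{c\in\ell^2}\big(\avg_B|V-c|^2\big)^{1/2},\qquad u^\#(z)=\sup_{B\ni z}\,\inf_{c\in\mathbb R}\avg_B|u-c|.
\]
As in \cite{cmp,lerner}, it pays to estimate the oscillation of the \emph{square} of the $g$-function.

\begin{lemma}\label{lem:osc}
We have $(UV)^\flat\lesssim V^\flat$ and $(|UV|^2)^\#\lesssim(V^\flat)^2$ pointwise.
\end{lemma}
\begin{proof}
Fix $z\in B=B(x_0,\rho)$, and let $\gamma=V^\flat(z)$. For $s\ge\rho$, let $V_s$ be the mean of $V$ on $B(x_0,s)$. By doubling, the root mean square of $V-V_s$ on $B(x_0,2^is)$ is $\lesssim(1+i)\gamma$. Summing over annuli gives
\begin{equation}\label{eq:tail}
\int_{\M\setminus B(x_0,2s)}\Phi_\tau(x,y)|V(y)-V_s|\,d\mu(y)\lesssim(\tau/s)^{1/2}\gamma\qquad(x\in B,\ \tau\le s).
\end{equation}
For the scales $\tau_j\le\rho$, split $V-V_\rho$ into its parts inside and outside $2B$. Using \eqref{eq:frame} for the first and \eqref{eq:tail} for the second, we get
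\[
\avg_B\sum_{\tau_j\le\rho}|\Psi_jV|^2\lesssim\gamma^2.
\]
For $\tau_j>\rho$, subtract $V_{\tau_j}$ instead. Use $\Phi_{\tau_j}\le\tau_j^{-n}$ on $B(x_0,2\tau_j)$ and \eqref{eq:tail} outside it. Lemma \ref{lem:kernel} then gives $|\Psi_jV|+\tau_j|\nabla\Psi_jV|\lesssim\gamma$ on $B$. Thus, for $x\in B$,
\[
\sum_{\tau_j>\rho}|\Psi_jV(x)-\Psi_jV(x_0)|^2+\sum_{\tau_j>\rho}\Big||\Psi_jV(x)|^2-|\Psi_jV(x_0)|^2\Big|\lesssim\gamma^2\sum_{\tau_j>\rho}\frac\rho{\tau_j}\lesssim\gamma^2.
\]
Let $c$ have entries $|\Psi_jV_p(x_0)|$ for $\tau_j>\rho$ and zero otherwise. It lies in $\ell^2$, by the last display and because $UV\in\ell^2$ almost everywhere. Comparing $UV$ with $c$, and $|UV|^2$ with $|c|^2$, proves both claims.
\end{proof}

\begin{theorem}\label{thm:upper}
For $f\in\Lb^1(\M)$, $m\ge1$, and $0<t<1$,
\[
(\G_mf)^*(t)\lesssim\frac{\Lambda_{m-1}(f^*,t)}t+\Big(\int_t^1f^*(s)^2\,\frac{ds}s\Big)^{1/2}.
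\]
\end{theorem}
\begin{proof}
First suppose that $f\in\Lb^2(\M)$, and put $u=(\G_mf)^2$. Use the first part of Lemma \ref{lem:osc} $m-1$ times and the second part once. We get $u^\#\lesssim(f^\flat)^2\le M(f^2)$, where $M$ is the uncentered Hardy--Littlewood maximal operator. Its weak $(1,1)$ and $\Lb^\infty$ bounds give $(u^\#)^*(s/2)\lesssim s^{-1}\int_0^s(f^*)^2$.

Next we recall an argument of Bennett, DeVore, and Sharpley \cite{bds}, which shows that
\begin{equation}\label{eq:bds}
u^*(s)\le u^*(2s)+C(u^\#)^*(s/2),\qquad0<s<1/4.
\end{equation}
Let $\alpha=u^*(2s)$ and $\gamma=(u^\#)^*(s/2)$, and apply \eqref{eq:stop} to $w=2\cdot\one_{\{u>\alpha\}}$. The balls $5B_i$ cover $\{u>\alpha\}$ up to a null set, their measures sum to at most $Cs$, and $u\le\alpha$ on at least half of each. Those contained in $\{u^\#>\gamma\}$ cover a set of measure at most $s/2$. For each of the others there is a number $c$ with $\avg_{5B_i}|u-c|\le\gamma$, and necessarily $c\le\alpha+2\gamma$. Markov's inequality now gives $\mu(u>\alpha+(2+A)\gamma)\le s/2+Cs/A$. A large $A$ yields \eqref{eq:bds}.

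Iterate \eqref{eq:bds} from $s=t/2$ until $s\ge1/4$, where $u^*(s)\le4\|f\|_2^2$ by \eqref{eq:L2}. The result is
\begin{equation}\label{eq:top}
(\G_mf)^*(t/2)^2\lesssim\int_0^1\frac{f^*(s)^2}{\max\{s,t\}}\,ds.
\end{equation}
For general $f$, let $f_1$ be its truncation at height $f^*(t)$. Then $\G_mf\le\G_m(f,f_1)+\G_mf_1$. Apply \eqref{eq:lin} and \eqref{eq:spike} to the first term and \eqref{eq:top} to the second, and note that $f^*(t)\le\Lambda_{m-1}(f^*,t)/t$.
\end{proof}

\section{Constructing Extremal Signals}

\subsection{Waves at Separated Scales}
Oscillations at widely separated frequencies behave like independent random variables. This principle goes back at least to Riesz products, and was used for transference in \cite{bourgain83}. We need a version on $\M$ that can pass through the modulus.

Fix $\xi>0$ with $F(\xi)>0$ and a point $x_*\in\M$, and put $\theta_j(x)=\sqrt\xi\,r(x,x_*)/\tau_j$. For a bounded, piecewise continuous, $2\pi$-periodic function $v$, let $\bar v$ be its mean and let
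\[
\tilde v(\theta)=\sum_{\nu\in\Z}F(\xi\nu^2)\hat v(\nu)e^{i\nu\theta}.
\]

\begin{lemma}\label{lem:wave}
As $j\to-\infty$,
\begin{enumerate}
\item[(i)] $\int u\,v(\theta_j)\,d\mu\to\bar v\int u\,d\mu$ for every $u\in\Lb^1(\M)$;
\item[(ii)] $\|\Psi_j(u\,v(\theta_j))-u\,\tilde v(\theta_j)\|_2\to0$ for every $u\in\Lb^2(\M)$. In particular, $\|\Psi_ju\|_2\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Remove $x_*$ and its cut locus from $\M$. On the remaining open set $\M_0$, which has full measure, $r(\cdot,x_*)$ is smooth and its gradient has length one. First take $u\in C_c^\infty(\M_0)$ and $v=e^{i\nu\theta}$. Integration by parts gives (i). Also
\[
\|(-2^j\Delta-\xi\nu^2)(ue^{i\nu\theta_j})\|_2=O(\tau_j).
\]
For every $\varepsilon>0$ we have $|F(x)-F(y)|\le\varepsilon+C_\varepsilon|x-y|$, so the spectral theorem gives (ii). Density extends both statements to all $u$, when $v$ is a trigonometric polynomial. For general $v$, prove (i) for $u\ge0$ by approximating $v$ from above and below. To prove (ii), approximate $v$ in mean square by a trigonometric polynomial $v_0$. The errors are controlled by (i), applied to $|v-v_0|^2$ and $|\tilde v-\tilde v_0|^2$.
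\end{proof}

The functions $K_j(x,\cdot)$, $x\in\M$, form a compact subset of $C(\M)$. Consequently:
\begin{equation}\label{eq:weakcont}
\text{for }p\ne\emptyset,\ U[p]\text{ is continuous from bounded subsets of }\Lb^1(\M),\text{ in the weak topology, to }C(\M).
\end{equation}

\begin{lemma}\label{lem:nested}
There are $\beta\in(0,1/2)$ and $c_0>0$ with the following property. For all $N\ge1$ and $\delta>0$, there are sets $\M=E_0\supset E_1\supset\dots\supset E_N$, distinct indices $j_1,\dots,j_N$, and functions $Y_1,\dots,Y_N$ such that $W_k=\beta^{-k}\one_{E_k}$ satisfies, for $0\le k\le N$ and $1\le i\le N$,
\[
\tfrac12<\|W_k\|_1<2,\qquad\|\Psi_{j_i}W_k-\one_{\{i\le k\}}Y_i\|_2<\delta,\qquad Y_i\ge c_0\beta^{-i}\text{ on }E_i,\qquad\int_{E_{i-1}\setminus E_i}|Y_i|\,d\mu\ge c_0.
\]
\end{lemma}
\begin{proof}
The map $v\mapsto\tilde v$ is convolution with the continuous function $H(\theta)=\sum_\nu F(\xi\nu^2)e^{i\nu\theta}$, and $H(0)>0$. Choose an arc $I$ of length $2\pi\beta$ so short that $v=\beta^{-1}\one_I$ satisfies $\tilde v\ge H(0)/2$ on $I$. Since $\tilde v$ has mean zero, $|\tilde v|\one_{I^c}$ has mean at least $\beta H(0)/2$. Take $c_0=\beta H(0)/5$, and define successively
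\[
W_k=W_{k-1}v(\theta_{j_k}),\qquad Y_k=W_{k-1}\tilde v(\theta_{j_k}).
\]
Keep the earlier indices fixed and let $j_k\to-\infty$. By Lemma \ref{lem:wave}(i), $W_k\to W_{k-1}$ weakly, so $\Psi_{j_i}W_k\to\Psi_{j_i}W_{k-1}$ uniformly for $i<k$. By Lemma \ref{lem:wave}(ii), both $\Psi_{j_k}W_k-Y_k$ and $\Psi_{j_k}W_i$, $i<k$, tend to zero in $\Lb^2$. The last required inequality follows from Lemma \ref{lem:wave}(i) for $|\tilde v|\one_{I^c}$. Thus it suffices to choose each $j_k$ sufficiently negative.
\end{proof}

\subsection{Riesz Products}
For $l\ge0$ and a test function $\zeta$, put
\[
D_l(f;\zeta)=\Big(\sum_{p\in\Z^l}\langle U[p]f,\zeta\rangle^2\Big)^{1/2}.
\]
Then $\|\overline S_1^mf\|_{\ell^2}=D_m(f;1)$ and $\G_mf(x)^2=\sum_jD_{m-1}(f;K_j(x,\cdot))^2$. By \eqref{eq:L2}, adding $u$ to $f$ changes $D_l(f;\zeta)$ by at most $\|u\|_2\|\zeta\|_2$.

The next lemma is the main step. All the products $R_k$ in it use the same frequencies, so their contributions add linearly along each path.

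\begin{lemma}\label{lem:riesz}
For every $l\ge0$ there is $\kappa_l>0$ with the following property. Let $b_1,\dots,b_N$ be bounded nonnegative functions, let $\mathcal Z\subset\Lb^2(\M)$ be compact, and let $\delta>0$. There are functions $0\le R_k\le2^{N+l}$ such that
\begin{gather}
\int b_kR_k\,d\mu\le2\|b_k\|_1,\qquad\int b_k^2R_k^3\,d\mu\le e^{2k}\|b_k\|_2^2,\label{eq:moments}\\
D_l\Big(\sum_kb_kR_k;\zeta\Big)\ge\kappa_l\Big|\Big\langle\sum_kk^{l/2}b_k,\zeta\Big\rangle\Big|-\delta\qquad(\zeta\in\mathcal Z).\label{eq:amplify}
\end{gather}
\end{lemma}
\begin{proof}
Put $\kappa=2F(\xi)/\pi$. Let $u$ and $b\ge0$ be bounded, and let $f_j=u+b\cos\theta_j$. By Lemma \ref{lem:wave}, as $j\to-\infty$ we have $f_j\to u$ weakly and $U[j]f_j-F(\xi)b|\cos\theta_j|\to0$ in $\Lb^2$. Hence $U[j]f_j\to\kappa b$ weakly in $\Lb^2$. By \eqref{eq:weakcont}, for every fixed path $p$, including the empty one,
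\[
\langle U[p]f_j,\zeta\rangle\to\langle U[p]u,\zeta\rangle,\qquad\langle U[j,p]f_j,\zeta\rangle\to\kappa\langle U[p]b,\zeta\rangle.
\]
A fixed finite set of paths contains no path starting with $j$ once $j$ is sufficiently negative. Therefore, for $d\ge0$ and with the convention $D_{-1}=0$,
\begin{equation}\label{eq:pascal}
D_d(f_j;\zeta)^2\ge D_d(u;\zeta)^2+\kappa^2D_{d-1}(b;\zeta)^2-o(1).
\end{equation}
The error is uniform on $\mathcal Z$, because the seminorms $D_d(f_j;\cdot)$ are uniformly bounded on $\Lb^2$.

Let $N'=N+l$ and $\epsilon_k=(k/N')^{1/2}\le1$. For indices $j_1,\dots,j_{N'}$ to be chosen, define
\[
R_k^\nu=\prod_{i=1}^\nu(1+\epsilon_k\cos\theta_{j_i}),\qquad g_d^\nu=\sum_k\epsilon_k^{l-d}b_kR_k^\nu\ge0,\qquad R_k=R_k^{N'}.
\]
Then $g_d^\nu=g_d^{\nu-1}+g_{d-1}^{\nu-1}\cos\theta_{j_\nu}$. Choose the indices one after another, each sufficiently negative. By \eqref{eq:pascal}, Pascal's rule, and induction on $\nu$, the inequalities
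\[
D_d(g_d^\nu;\zeta)^2\ge\binom\nu d\kappa^{2d}\Big\langle\sum_k\epsilon_k^lb_k,\zeta\Big\rangle^2,\qquad0\le d\le l,
\]
hold on $\mathcal Z$ up to an error as small as we like. Take $d=l$ and $\nu=N'$, and use $\binom{N'}l\ge(N'/l)^l$. This gives \eqref{eq:amplify} with $\kappa_l=(\kappa^2/l)^{l/2}$ and $\kappa_0=1$.

By Lemma \ref{lem:wave}(i), the same successive choices bring the integrals in \eqref{eq:moments} arbitrarily close to $\|b_k\|_1$ and to $(1+\frac32\epsilon_k^2)^{N'}\|b_k\|_2^2\le e^{3k/2}\|b_k\|_2^2$, respectively.
\end{proof}

In particular, let $\mathcal J\subset\Z$ be finite, and take $l=m-1$ and $\mathcal Z=\{K_j(x,\cdot):j\in\mathcal J,\ x\in\M\}$. For any $\delta>0$ we can then arrange that, everywhere on $\M$,
\begin{equation}\label{eq:ampG}
\G_m\Big(\sum_kb_kR_k\Big)\ge\kappa_{m-1}\Big(\sum_{j\in\mathcal J}\Big|\Psi_j\sum_kk^{(m-1)/2}b_k\Big|^2\Big)^{1/2}-\delta.
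\end{equation}

\subsection{Prescribing the Distribution}
For a profile $\varphi$, let $\Omega(\varphi)$ be the set of $g\in\Lb^1(\M)$ with $\int_0^sg^*\le\int_0^s\varphi$ for all $s\in(0,1)$. We first fit the Riesz products into a multiple of this set.

\begin{lemma}\label{lem:fit}
Let $\varphi$ be a profile, $0<t\le1$, and $0<\varepsilon<1$. There are numbers $a_k\ge0$, $k\ge1$, with the following properties.
\begin{enumerate}
\item[(i)] For every $d\ge0$, $\Lambda_d(\varphi,t)\le C_{d,\varepsilon}\sum_kk^{d/2}a_k$, where $C_{d,\varepsilon}$ is independent of $\varphi$ and $t$.
\item[(ii)] Suppose that $b_k,R_k\ge0$, $1\le k\le N$, satisfy \eqref{eq:moments}, $\|b_k\|_1\le2a_k$, and $\|b_k\|_\infty\le\beta^{-k}a_k/t$. Then $\sum_kb_kR_k=g+h$, where $g\in4\Omega(\varphi)$ and $\|h\|_2\le\varepsilon t^{-1/2}\sum_{k\le N}a_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $A=2e^2/(\beta\varepsilon^2)$, $\Gamma=A/\beta$, and $s_k=t\Gamma^{-k}$. Let $a_1=s_1\varphi(s_1)$ and $a_k=s_k(\varphi(s_k)-\varphi(s_{k-1}))$ for $k\ge2$. The function $\varphi_0=\sum_ka_ks_k^{-1}\one_{(0,s_k)}$ equals $\varphi(s_k)$ on $[s_{k+1},s_k)$. Hence $\varphi(\Gamma s)\le\varphi_0(s)\le\varphi(s)$ for $s<s_1$. The first inequality gives
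\[
\Lambda_d(\varphi,t)\le\Gamma\sum_k\frac{a_k}{s_k}\int_0^{s_k}\log^{d/2}(et/s)\,ds,
\]
which implies (i).

For (ii), let $g_k=b_k\min\{R_k,A^k\}$ and $g=\sum_kg_k$. Since $\|g_k\|_1\le4a_k$ and $\|g_k\|_\infty\le a_k/s_k$,
\[
\int_0^sg^*\le4\sum_ka_k\min\{1,s/s_k\}\le4\int_0^s\varphi_0\le4\int_0^s\varphi.
\]
Finally, $\|b_kR_k-g_k\|_2^2\le A^{-k}\int b_k^2R_k^3\,d\mu\le2(e^2/(A\beta))^ka_k^2/t\le\varepsilon^2a_k^2/t$.
\end{proof}

We give $\Omega(\varphi)$ the weak topology of $\Lb^1(\M)$. It is convex, norm closed, and uniformly integrable, so it is compact by the Dunford--Pettis theorem. In particular, it is a Baire space. The density statement in the next lemma is a signed version of a theorem of Ryff \cite{ryff}.

\begin{lemma}\label{lem:baire}
The set $\{f:f^*=\varphi\}$ is a dense $G_\delta$ in $\Omega(\varphi)$. Let $J:\Lb^1(\M)\to[0,\infty]$ be positively homogeneous, and lower semicontinuous on $\Omega(\varphi)$. Then $\sup_{f^*=\varphi}J(f)=\sup_{\Omega(\varphi)}J$. If this supremum is infinite, and $J(g+u)\ge J(g)-C\|u\|_2$ for all $g\in\Lb^1$ and $u\in\Lb^2$, then $\{J=\infty\}$ is also a dense $G_\delta$ in $\Omega(\varphi)$.
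\end{lemma}
\begin{proof}
The map $g\mapsto\int_0^sg^*$ is convex and norm continuous, hence weakly lower semicontinuous. Within $\Omega(\varphi)$, the equation $g^*=\varphi$ is equivalent to the countably many open conditions $\int_0^sg^*>\int_0^s\varphi-1/k$, with $s$ rational and $k\ge1$.

For density, fix $g\in\Omega(\varphi)$ and a finite partition $\{Q_i\}$ of $\M$. The set of vectors $(\int_{Q_i}f)_i$ with $f^*=\varphi$ is convex: since $\mu$ has no atoms, on each $Q_i$ we can realize any mixture of the distributions of two such functions. For every $\zeta$ that is constant on each $Q_i$,
\[
\sup_{f^*=\varphi}\int f\zeta\,d\mu=\int_0^1\varphi\zeta^*\ge\int_0^1g^*\zeta^*\ge\int g\zeta\,d\mu.
\]
By separation, $(\int_{Q_i}g)_i$ lies in the closure of that convex set. This proves density, because simple functions are dense in $\Lb^\infty$ and $\Omega(\varphi)$ is bounded. Equality of the suprema follows.

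For the last claim, each set $\{J>k\}$ is open. Given $g_0\in\Omega(\varphi)$, take a high truncation $u$ of $g_0$ and a small $\delta>0$. For every $g\in\Omega(\varphi)$, the function $(1-\delta)u+\delta g$ belongs to $\Omega(\varphi)$ and is close to $g_0$ in $\Lb^1$. On it, $J$ is at least $\delta J(g)-C\|u\|_2$, which exceeds $k$ for suitable $g$. Thus $\{J>k\}$ is dense, and Baire's theorem applies.
\end{proof}

The functionals $(\G_mf)^*(t)$, $\|\overline S_1^mf\|_{\ell^2}$, and $\|\G_mf\|_1$ are lower semicontinuous on $\Omega(\varphi)$. Indeed, each is the supremum of its restrictions to finite sets of paths, and these are continuous by \eqref{eq:weakcont}.

\section{Sharpness of the Endpoint Bounds}

\begin{theorem}\label{thm:main}
Let $\M$ be closed and connected, let $G$ be as in Section \ref{sec:review}, and let $m\ge1$. Then \eqref{eq:main} holds for every profile $\varphi$ and every $0<t\le1/2$, with constants depending only on $\M$, $G$, and $m$.
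\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. By Lemma \ref{lem:baire} and homogeneity, we may prove the lower bound with signals in a fixed multiple of $\Omega(\varphi)$. We treat the two terms separately.

For the first term, choose a set $E$ of measure $2t$ and put $b=\frac12\one_E(1+\cos\theta_j)$. By Lemma \ref{lem:wave}, $\Psi_jb-\frac12F(\xi)\one_E\cos\theta_j\to0$ in $\Lb^2$. Also $|\cos\theta|>1/4$ on more than three quarters of a period. We can therefore fix $j$ so that $|\Psi_jb|>F(\xi)/10$ on a set of measure greater than $3t/2$.

Take $a_k$ from Lemma \ref{lem:fit}, and put $b_k=a_kb/t$ and $\Sigma=\sum_{k\le N}k^{(m-1)/2}a_k$. We may assume $\Sigma>0$. By \eqref{eq:ampG} and Lemma \ref{lem:fit}(ii), there are $g\in4\Omega(\varphi)$ and $h$ such that
\[
\mu\big(\G_m(g+h)\ge2c\Sigma/t\big)>3t/2,\qquad\|h\|_2\le\varepsilon t^{-1/2}\Sigma,
\]
where $c=\kappa_{m-1}F(\xi)/40$. Take $\varepsilon=c/2$. By \eqref{eq:L2} and Chebyshev's inequality, $\G_m(g+h,g)>c\Sigma/t$ on a set of measure at most $t/4$. Hence $(\G_mg)^*(t)\ge c\Sigma/t$. Letting $N\to\infty$ and using Lemma \ref{lem:fit}(i), we see that the supremum in \eqref{eq:main} is $\gtrsim\Lambda_{m-1}(\varphi,t)/t\ge\varphi(t)$.

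For the second term, let $N$ be the largest positive integer with $\beta^N\ge8t$, or $N=0$ if there is none. Put $\varphi_k=\varphi(\beta^k)$ and $S^2=\sum_{k=1}^N\varphi_k^2$. Then
\[
\int_t^1\varphi(s)^2\,\frac{ds}s\le S^2\log(1/\beta)+\varphi(t)^2\log(8/\beta).
\]
It thus suffices to bound the supremum below by a multiple of $S$, and we may assume $S>0$. With the sets of Lemma \ref{lem:nested}, define
\[
u=\sum_{k=1}^N(-1)^k\varphi_k\beta^k(W_k-W_{k-1})=\sum_{k=1}^N(-1)^k\varphi_k(\one_{E_k}-\beta\one_{E_{k-1}}).
\]
The numbers $\varphi_k$ are nondecreasing and the signs alternate. Therefore $|u|\le\varphi_k$ outside $E_k$, and $|u|\le\varphi_N$ everywhere. Since $\mu(E_k)<2\beta^k$, it follows that $u^*(s)\le\varphi(\beta s/2)$, so $u\in(2/\beta)\Omega(\varphi)$.

By taking $\delta$ small in Lemma \ref{lem:nested}, we make each $\Psi_{j_i}u$ as close as we like in $\Lb^2$ to $(-1)^i\varphi_i\beta^iY_i$. The latter has modulus at least $c_0\varphi_i$ on $E_N$, and $\mu(E_N)>4t$. Hence $(\sum_i|\Psi_{j_i}u|^2)^{1/2}\ge c_0S/2$ on a set of measure greater than $2t$. It follows that either the positive or the negative part of $u$, which we call $b_1$, satisfies $(\sum_i|\Psi_{j_i}b_1|^2)^{1/2}\ge c_0S/4$ on a set of measure greater than $t$. Apply \eqref{eq:ampG} to this single function. We obtain $R_1\le2^m$ with $(\G_m(b_1R_1))^*(t)\gtrsim S$, and $b_1R_1\in(2^{m+1}/\beta)\Omega(\varphi)$.
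\end{proof}

\begin{theorem}\label{thm:endpoints}
Under the assumptions of Theorem \ref{thm:main}, every profile $\varphi$ satisfies
\[
\sup_{f^*=\varphi}\|\G_mf\|_{1,\infty}\asymp\Lambda_{m-1}(\varphi),\qquad\sup_{f^*=\varphi}\|\overline S_1^mf\|_{\ell^2}\asymp\Lambda_m(\varphi),\qquad\sup_{f^*=\varphi}\|\G_mf\|_1\asymp\Lambda_{m+1}(\varphi).
\]
If one of the right sides is infinite, the corresponding norm is infinite for a single $f$ with $f^*=\varphi$. If $\Lambda_{m-1}(\varphi)=\infty$, this $f$ can be chosen so that $\G_mf(x)=\infty$ for every $x\in\M$.
\end{theorem}
\begin{proof}
The upper bounds are Corollary \ref{cor:lip} with $g=0$. The first lower bound is Theorem \ref{thm:main} at $t=1/2$, since $\Lambda_l(\varphi)\le2\Lambda_l(\varphi,1/2)$. For the rest of the proof we use Lemma \ref{lem:fit} with $t=1$, and write $\Sigma_d=\sum_{k\le N}k^{d/2}a_k$.

For the moments, apply Lemma \ref{lem:riesz} with $l=m$, $\zeta=1$, and the constant functions $b_k=a_k$. We obtain $g\in4\Omega(\varphi)$ with $D_m(g;1)\ge(\kappa_m-\varepsilon)\Sigma_m-\delta$. Take $\varepsilon=\kappa_m/2$, and let $\delta\to0$ and $N\to\infty$. Lemmas \ref{lem:fit}(i) and \ref{lem:baire} give the second lower bound.

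For the third, take $b_k=a_kW_k$, with $W_k$ from Lemma \ref{lem:nested}. Up to an arbitrarily small $\Lb^2$ error,
\[
\Psi_{j_i}\sum_kk^{(m-1)/2}b_k=\Big(\sum_{k=i}^Nk^{(m-1)/2}a_k\Big)Y_i.
\]
Integrate \eqref{eq:ampG}, keeping only the index $j_i$ on $E_{i-1}\setminus E_i$. These sets are disjoint, and the coefficients of the $Y_i$ sum to $\Sigma_{m+1}$. For every $\delta>0$ we thus obtain $g\in4\Omega(\varphi)$ with $\|\G_mg\|_1\ge(c_0\kappa_{m-1}-\varepsilon)\Sigma_{m+1}-\delta$, and we conclude as before. By \eqref{eq:L2}, the last part of Lemma \ref{lem:baire} applies to both of these norms. An infinite supremum is therefore attained.

Finally, suppose that $\Lambda_{m-1}(\varphi)=\infty$, and fix $x_0\in\M$. Some nonconstant eigenfunction is nonzero at $x_0$, since otherwise every smooth function would equal its mean there. Hence $K_j(x_0,\cdot)\not\equiv0$ for some $j$. This kernel has mean zero, so the indicator $b$ of the set where it is positive has $\Psi_jb(x_0)>0$. Choose a closed ball $Q$ about $x_0$ and $c>0$ with $\Psi_jb\ge c$ on $Q$, and define
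\[
J_Q(f)=\inf_{x\in Q}D_{m-1}(f;K_j(x,\cdot)),\qquad C_j=\sup_x\|K_j(x,\cdot)\|_2.
\]
By \eqref{eq:weakcont} and compactness of $Q$, the functional $J_Q$ is lower semicontinuous on $\Omega(\varphi)$. It also satisfies $J_Q(g+u)\ge J_Q(g)-C_j\|u\|_2$. Lemmas \ref{lem:riesz} and \ref{lem:fit} with $b_k=a_kb$ give $g\in4\Omega(\varphi)$ such that
\[
J_Q(g)\ge(c\kappa_{m-1}-C_j\varepsilon)\Sigma_{m-1}-\delta.
\]
For a small fixed $\varepsilon$, this tends to infinity with $N$. By Lemma \ref{lem:baire}, $\{J_Q=\infty\}$ is a dense $G_\delta$ in $\Omega(\varphi)$. Cover $\M$ by finitely many such balls, and intersect the corresponding sets with $\{f^*=\varphi\}$. The intersection is nonempty, and each of its elements has $\G_mf\equiv\infty$.
\end{proof}

\begin{corollary}\label{cor:Lq}
Under the assumptions of Theorem \ref{thm:main}, for $1<q<\infty$,
\[
\sup_{\|f\|_q\le1}\|\G_mf\|_q\asymp\max\{(q-1)^{-(m+1)/2},q^{1/2}\}.
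\]
For $1<q\le2$, the best constant in $\|\G_m(f,g)\|_q\le C\|f-g\|_q$ has the same order.
\end{corollary}
\begin{proof}
For $q\le2$ the upper bounds are in Corollary \ref{cor:lip}. For $q\ge2$, combine Theorem \ref{thm:upper} with \eqref{eq:hardy} and Hardy's inequality $\|\int_t^1f^*(s)^2\,ds/s\|_{q/2}\le(q/2)\|f\|_q^2$.

For the lower bound when $q\le2$, take $\varphi=s^{-1}\one_{(0,s)}$ with $s=e^{-1/(q-1)}$. Then $\|\varphi\|_q\le e$ and $\Lambda_{m+1}(\varphi)\ge(q-1)^{-(m+1)/2}$. Now use Theorem \ref{thm:endpoints} and $\|\G_mf\|_q\ge\|\G_mf\|_1$. When $q\ge2$, use Theorem \ref{thm:main} with $\varphi=1$ and $t=e^{-q}$, together with $\|\G_mf\|_q\ge t^{1/q}(\G_mf)^*(t)$.
\end{proof}

\begin{example}
For an integer $d\ge1$, let $\varphi_d(s)=s^{-1}\log^{-1-d/2}(e^{1+d/2}/s)$. This is a profile, and $\Lambda_l(\varphi_d)<\infty$ exactly when $l<d$. For every signal with $f^*=\varphi_d$, the functions $\G_1f,\dots,\G_df$ are finite almost everywhere. Yet one of these signals has $\G_{d+1}f=\infty$ at every point.

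For $d=3$, every such signal has $\G_1f\in\Lb^1(\M)$, which is the square function condition for the Hardy space. Nevertheless, one of them has $\overline S_1^3f\notin\ell^2(\Z^3)$. Thus passing to this Hardy space does not extend the bound of \cite[Theorem 12]{cy} to $q=1$ at all depths.
\end{example}

\section{Conclusions and Future Work}
For each fixed depth, we have found how large the scattering $g$-function can be in terms of the distribution of its input. This identifies the largest rearrangement invariant classes of integrable signals for the weak type bound, for square summability of the $\Lb^1$ moments, and for integrability of the $g$-function.

Two questions remain. First, Lemma \ref{lem:osc} concerns a single signal, and we have not determined the growth of the best constant in $\|\G_m(f,g)\|_q\le C\|f-g\|_q$ as $q\to\infty$ when $m\ge2$. Second, the signals that nearly attain \eqref{eq:main} depend on $t$. We do not know whether one signal can serve for all $t$ at once.

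\end{document}
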